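# Formulations of near-linear size for projects with variable-intensity activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kis (2005) described the polytope of two variable-intensity activities joined by a precedence constraint. In the worst case his system is exponential, and the extended formulation implicit in his proof is quadratic in the number $T$ of periods. We give an extended formulation with $O(T\log 2p)$ inequalities, where $p$ is the largest minimum duration. This is optimal up to a constant factor whenever the two time windows overlap in a constant fraction of the horizon. We then pass to whole projects. For every acyclic precedence graph $(N,A)$, the convex hull of the solutions of Kis's model without its resource constraints has an exact extended formulation with $|N|\,T\,(\log 4p)^{O(\log\log 4p)}+|A|\,T$ inequalities. The main tool is a formulation of near-linear size for $(\max,+)$-convolution with a variable concave sequence.

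**Keywords:** Project scheduling – Extended formulations – Sorting networks – Nonnegative rank

## 1. Introduction

In many planning models the work content of an activity is fixed, but its distribution over time is left to the planner. Time-indexed programs express this freedom with a number of variables linear in the horizon. We ask how many inequalities are needed to make the scheduling part of such a program exact.

A project consists of a set $N$ of activities and an acyclic digraph $D=(N,A)$, to be planned over the periods $1,\dots,T$. Activity $i$ must be carried out within the periods $r^i,\dots,d^i$. The fraction $x^i_t$ done in period $t$, called its *intensity*, is at most $a^i\in(0,1]$. An arc $(i,j)$ means that $j$ may begin only after the last period of $i$. Resources are consumed in proportion to the intensities, which gives linear constraints on $x$. The problem with these constraints is strongly NP-hard [8]. As in the polyhedral part of [8], we study the convex hull of the remaining ones.

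Kis [8] found a complete linear description for a single arc $(i,j)$, together with its facets and a fast separation algorithm. He later considered feeding precedence constraints [9], and Kis and Horváth [10] developed the underlying network flow argument into a general method for disjunctive constraints. Song, Kis and Leus [15] studied the polyhedra of individual orders in resource loading, and Nattaf et al. [14] those of an event-based model. Hans [7] handles the precedence constraints of a whole project by column generation. For fixed durations, the time-indexed precedence polytope is known to have a description of size $O((|N|+|A|)T)$; see Möhring et al. [13]. For variable intensities we know of no exact formulation of subquadratic worst-case size, even for a single arc.

In this paper we give formulations of near-linear size, first for one arc and then for arbitrary precedence graphs. The results are stated in Section 2 and compared with earlier formulations in Section 3. In Section 4 we show that Kis's inequalities amount to one majorization relation, and derive upper and lower bounds on the size of a formulation. Section 5 reduces whole projects to a statement about convolutions, which is proved in Section 6.

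## 2. The polytopes and the main results

An *extended formulation* of a polytope $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities, and $\operatorname{xc}(P)$ is the least possible size. As usual, equations are not counted. The number of auxiliary variables can always be reduced to the size, although the matrix may become dense. Logarithms are to base 2, and $t^+=\max\{t,0\}$.

Let $p^i=\lceil 1/a^i\rceil$ be the minimum duration of activity $i$, and let $s^i=d^i-r^i+1\ge p^i$. As in [8], the time windows are tightened so that $r^i+p^i\le r^j$ and $d^i\le d^j-p^j$ for $(i,j)\in A$. Put $m^{ij}=(d^i-r^j+1)^+$. Kis's model has binary *mask* variables $z^i_t$, $r^i+p^i\le t\le d^i$, and the constraints

$$\sum_{t=r^i}^{d^i}x^i_t=1,\qquad 0\le x^i_t\le a^i,\qquad i\in N,\ r^i\le t\le d^i,\tag{1a}$$

$$x^i_t\le a^iz^i_t,\qquad i\in N,\ r^i+p^i\le t\le d^i,\tag{1b}$$

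$$x^j_t\le a^j(1-z^i_t),\qquad (i,j)\in A,\ r^j\le t\le d^i,\tag{1c}$$

$$z^i_t\ge z^i_{t+1},\qquad i\in N,\ r^i+p^i\le t<d^i.\tag{1d}$$

Let $K^D$ be the convex hull of the solutions of (1). For an arc with $m^{ij}\ge1$, let $K^{ij}$ be the convex hull of the solutions of those constraints that involve only $x^i,x^j,z^i$.

The building block of [8] is the following polytope. Let $1\le m<n$, $0<a\le1$ and $p=\lceil1/a\rceil\le n-m$, and put $a_{\rm rem}=1-(p-1)a$. For $z\in\mathbb R^m$ we use the convention $z_t=1$ for $t\le0$ and $z_t=0$ for $t>m$. Then $K$ is the convex hull of the points $(x,z)\in\mathbb R^n\times\{0,1\}^m$ with

$$x\ge0,\qquad 1\ge z_1\ge\dots\ge z_m\ge0,\tag{2a}$$

$$\sum_{t=1}^n x_t=1,\qquad x_t\le a(1-z_t)\quad(1\le t\le n).\tag{2b}$$

We use two results of Kis.

**(K1)** [8, Theorem 1]. $K$ is described by (2a), (2b) and the inequalities

$$a_{\rm rem}z_{t_1}+a\sum_{t\in S\setminus\{t_1\}}z_t\le\sum_{t\in\{t_1,\dots,n\}\setminus S}x_t\tag{2c}$$

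for all $S\subseteq\{1,\dots,n\}$ with $|S|=p$ and $t_1=\min S\le m$.

**(K2)** [8, Section 5.1 and Lemma 2]. A point lies in $K^{ij}$ if and only if its parts $(x^i,z^i)$ and $(x^j,(z^i_t)_{t\ge r^j})$ lie in the corresponding projections $K^{i*}$ and $K^{*j}$ of $K^{ij}$. These are affinely isomorphic to $K$ with $(n,m,a)=(s^i,s^i-p^i,a^i)$ and $(s^j,m^{ij},a^j)$, respectively.

Our results are the following.

**Theorem 1.** *For all $n,m,a$ as above, $\max\{n,\ m\log p\}\le\operatorname{xc}(K)=O(n\log 2p)$.*

Since $s^i-p^i\ge m^{ij}$, Theorem 1 and (K2) give:

**Corollary 1.** *We have $\operatorname{xc}(K^{ij})=O(s^i\log2p^i+s^j\log2p^j)$. For each fixed $\varepsilon>0$, this is tight up to a constant factor for all arcs with $m^{ij}\ge\varepsilon\max\{s^i,s^j\}$.*

**Theorem 2.** *There is an absolute constant $\gamma$ such that, for every project,*

$$\operatorname{xc}(K^D)\le\sum_{i\in N}s^i\,(\log4p^i)^{\gamma\log\log4p^i}+\sum_{(i,j)\in A}m^{ij}.$$

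## 3. Comparison with earlier formulations

There are $\binom np-\binom{n-m}p$ inequalities (2c), and those with $t_1\ge2$ define distinct facets [8, Lemma 5]. So a small description needs auxiliary variables.

The network in Kis's proof gives an extended formulation of size $O(mn)$. One of size $O(np)$ follows from the standard construction of Martin, Rardin and Campbell [12], applied to a dynamic program that records the work done so far. Both are quadratic when $m$ and $p$ are proportional to $n$. So is any model with a variable for each execution interval. In that range Theorem 1 gives $\operatorname{xc}(K)=\Theta(n\log n)$.

Theorem 2 convexifies all precedence constraints simultaneously, at the price of a factor $T^{o(1)}$ over the size of (1). With the resource constraints added, the resulting linear program implies all of Kis's cuts for all arcs. Its value is that of the Lagrangian dual in which only the resource constraints are relaxed.

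The formulation for Theorem 1 is sparse. With Batcher's sorting networks [3] it has size $O(n\log^22p)$ and small constants. The constants in Theorem 2 are very large, and we make no claim about its practical use.

## 4. The extension complexity of $K$

### 4.1. A majorization relation

Write $y\prec g$ if $y$ is a convex combination of permutations of the vector $g$. For $1\le t\le n$ define

$$y_t=a(1-z_t)-x_t,\qquad g_t=(a-a_{\rm rem})(1-z_{t-p+1})+a_{\rm rem}(1-z_{t-p}).\tag{3}$$

For binary $z$, the vector $y$ lists the unused intensities. The vector $g$ lists those that would be unused if the activity were done as early as possible.

**Lemma 1.** *If $(x,z)$ satisfies (2a) and $y\prec g$, then $(x,z)\in K$.*

*Proof.* By (2a), $g$ is nonnegative and nondecreasing. Hence $y\ge0$. Put $Z=z_1+\dots+z_m$. Since $m\le n-p$,

$$\sum_tg_t=(a-a_{\rm rem})(n-p+1-Z)+a_{\rm rem}(n-p-Z)=a(n-Z)-1 .$$

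This equals $\sum_ty_t=a(n-Z)-\sum_tx_t$, so (2b) holds.

Let $S$ be as in (2c) and let $V=\{t_1,\dots,n\}\setminus S$. The sum of $y$ over $V$ is at most the sum of the $|V|=n-t_1+1-p$ largest entries of $g$. That is,

$$a|V|-a\sum_{t\in V}z_t-\sum_{t\in V}x_t\ \le\ \sum_{t=t_1+p}^ng_t\ =\ a|V|-a_{\rm rem}z_{t_1}-a\sum_{t>t_1}z_t .$$

This is (2c), and (K1) applies. □

The converse of Lemma 1 also holds, as the next proof shows.

*Example 1.* In Example 2 of [8] we have $a=2/5$, $x=(1,0,0,3,4,2,0)/10$ and $z=(3,2,2,1)/4$. Thus $y=(0,4,4,0,0,4,8)/20$ and $g=(0,0,1,3,4,5,7)/20$. The four largest entries of $y$ sum to $1$, and those of $g$ to $19/20$. This is the violated inequality exhibited there. □

### 4.2. The upper bound

We use Goemans's relaxation of comparator networks [6]. A comparator replaces two entries $u,v$ of a vector by $u'=\min\{u,v\}$ and $v'=\max\{u,v\}$. Its relaxation is

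$$u'+v'=u+v,\qquad v'\ge u,\qquad v'\ge v.\tag{4}$$

Under (4), $(u,v)$ is a convex combination of $(u',v')$ and $(v',u')$. Hence the input and output of any network of relaxed comparators satisfy input $\prec$ output.

For $1\le\ell\le m+1$ let $z^\ell$ be the mask with $z^\ell_t=1$ exactly for $t<\ell$. A vertex of $K$ has $z=z^\ell$ for some $\ell$. Its vector $x$ has $p-1$ entries $a$ and one entry $a_{\rm rem}$, all in positions $t\ge\ell$, and is zero elsewhere. Thus $y\in[0,a]^n$ vanishes before position $\ell$ and has at most $p$ entries below $a$ from there on. Sorting $y$ increasingly gives $g$.

For $h=1,\dots,\lceil n/p\rceil-1$, in this order, apply a sorting network to the positions

$$W_h=\{n-(h+1)p+1,\dots,n-(h-1)p\}\cap\{1,\dots,n\}.$$

By Ajtai, Komlós and Szemerédi [2], $k$ entries can be sorted with $O(k\log k)$ comparators. So we use $O(n\log2p)$ comparators in all.

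We claim that this network sorts the vector $y$ of every vertex. We show by induction that after step $h$ the suffix starting at $\min W_h$ is sorted. This is clear for $h=1$. Suppose it holds for $h$.

- If $\min W_h\ge\ell$, the suffix has at most $p$ entries below $a$. They lie in its first $p$ positions, which belong to $W_{h+1}$. All entries after $W_{h+1}$ then equal $a$, so step $h+1$ sorts the longer suffix.
- If $\min W_h<\ell$, all earlier entries are zero, and the vector is already sorted.

The last block contains position 1, so the claim follows.

Now take (2a), together with (4) for all comparators, with the input $y$ and the output $g$ given by (3). The projection of this system onto $(x,z)$ contains every vertex of $K$. By Lemma 1 it is contained in $K$. Its size is $O(n\log2p)$. □

### 4.3. The lower bound

The face $z=0$ is a proper face of $K$, and it has dimension $n-1$ because $na>1$. Hence $\operatorname{xc}(K)\ge\dim K\ge n$.

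A polytope with $f$ faces has extension complexity at least $\log f$ [6]. We exhibit $p^m$ faces.

Put $B_{m+1}=\{m+1,\dots,m+p\}$. For $\ell=m,\dots,1$, choose any $e_\ell\in B_{\ell+1}$ and let $B_\ell=(B_{\ell+1}\setminus\{e_\ell\})\cup\{\ell\}$. This gives $p^m$ different sequences of sets. For one such sequence, define weights as follows. Set $w_{e_\ell}=m+1-\ell$, give the elements of $B_1$ distinct weights above $m$, and set $w_t=0$ for $t>m+p$. The elements of $B_\ell$ are then strictly heavier than all other elements of $\{\ell,\dots,n\}$. So $\max\{wx:(x,z^\ell)\in K\}$ has a unique maximizer, and its support is $B_\ell$.

The masks $z^\ell$ are affinely independent. Hence some affine function $\beta(z)$ equals this maximum at every $z^\ell$. The inequality $wx\le\beta(z)$ is valid for $K$, and the vertices of its face are the $m+1$ maximizers. The face therefore determines the sequence. This completes the proof of Theorem 1. □

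If $A=\emptyset$ and $s^i>p^i$ for all $i$, then $K^D$ is a product of copies of $K$. Numbers of nonempty faces multiply, so $\operatorname{xc}(K^D)\ge\sum_i(s^i-p^i)\log p^i$. Thus the factor multiplying $s^i$ in Theorem 2 cannot be replaced by $o(\log p^i)$.

## 5. Feasible intensity assignments to a whole project

### 5.1. Decomposition by activities

An activity with both predecessors and successors is restricted at both ends. For $n\ge p=\lceil1/a\rceil$, let $Q$ be the convex hull of the points $(x,e_S,e_C)\in\mathbb R^{3n}$, where $e_S$ and $e_C$ are unit vectors, $1\le S\le C\le n$, and $x\in[0,a]^n$ has sum 1 and vanishes outside the *window* $[S,C]$. Let $Q^i$ be this polytope for activity $i$, with coordinates indexed by $r^i,\dots,d^i$.

The next lemma combines a Monge-type uncrossing with rounding by a common threshold, which is standard for fixed durations (see [13]).

**Lemma 2.** *A point $(x,z)$ lies in $K^D$ if and only if there are vectors $\mu^i,\nu^i$ with $(x^i,\mu^i,\nu^i)\in Q^i$ and $z^i_t=\sum_{\tau\ge t}\nu^i_\tau$ for all $i\in N$ and $r^i+p^i\le t\le d^i$, such that*

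$$z^i_t\le\sum_{\tau>t}\mu^j_\tau,\qquad(i,j)\in A,\ r^j\le t\le d^i.\tag{5}$$

*Proof.* (Necessity) It suffices to consider a solution of (1). Let $S^i$ be the first period with $x^i_t>0$, and let $C^i=r^i+p^i-1+\sum_tz^i_t$. Take $\mu^i=e_{S^i}$ and $\nu^i=e_{C^i}$. Then (5) follows from (1c) and (1d).

(Sufficiency) A point of $Q^i$ is a convex combination of generating points, with at most one for each window. By compactness, choose such a combination minimizing the mean of $(C-S)^2$.

Suppose that two windows of positive weight satisfy $S_1<S_2\le C_2<C_1$. Let $x'$ and $x''$ be the intensity vectors of the outer and the inner window. Let $\alpha$ and $\beta$ be the sums of $x'$ before $S_2$ and after $C_2$, and choose $\vartheta\in[0,1]$ with $\vartheta(\alpha+\beta)=\alpha$. Define $\bar x$ to equal $x'$ before $S_2$, to equal $\vartheta x'+(1-\vartheta)x''$ on $[S_2,C_2]$, and to vanish after $C_2$. Its sum is $\alpha+\vartheta(1-\alpha-\beta)+1-\vartheta=1$.

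So $\bar x$ is feasible for the window $[S_1,C_2]$, and $x'+x''-\bar x$ is feasible for $[S_2,C_1]$. Move a small equal weight from each of the two old points to these new ones. The represented point is unchanged, and the mean of $(C-S)^2$ decreases. This is a contradiction.

The windows used can therefore be ordered so that both endpoints are nondecreasing. Assign to them consecutive half-open subintervals of $[0,1)$, with lengths equal to their weights. We obtain step functions $x^i(\theta),S^i(\theta),C^i(\theta)$, of which the last two are nondecreasing.

The sets $\{\theta:C^i(\theta)\ge t\}$ and $\{\theta:S^j(\theta)>t\}$ are final segments of $[0,1)$. Their lengths are the two sides of (5), so the first is contained in the second. Hence, for every $\theta$, the vectors $x^i(\theta)$ and the masks ending at $C^i(\theta)$ satisfy (1). Their average over $\theta$ is $(x,z)$. □

Theorem 2 follows from Lemma 2 and the next bound.

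**Lemma 3.** $\operatorname{xc}(Q)\le n\,2^{O((\log\log4p)^2)}$.

### 5.2. Reduction to convolutions

For positive integers $q_1,q_2$, let $\mathcal C(q_1,q_2)$ be the cone of all $(f,g,h)\in\mathbb R^{q_1}\times\mathbb R^{q_2}\times\mathbb R^{q_1+q_2-1}$ such that the sequence $g$ is concave and

$$f_j+g_l\le h_{j+l},\qquad 0\le j<q_1,\ 0\le l<q_2.\tag{6}$$

For given sequences, (6) can be tested in linear time by matrix searching [1]. We need a small linear system in which all three sequences are variables.

**Lemma 4.** *If $q_1,q_2\le q$, then $\mathcal C(q_1,q_2)$ is the projection of the solution set of a homogeneous linear system with $q\,2^{O((\log\log4q)^2)}$ inequalities.*

We prove this in Section 6.

*Proof of Lemma 3.* Put $\pi=1/a$. Let $\mathcal V$ be the cone of all $(w,\alpha,\beta)$ such that $\pi wx+\alpha\mu+\beta\nu\le0$ for every $(x,\mu,\nu)\in Q$.

It suffices to find a small homogeneous formulation of $\mathcal V$, by the following argument of Martin [11]. A point with $\sum_t\mu_t=1$ lies in $Q$ exactly when $\pi wx+\alpha\mu+\beta\nu$, as a linear form in $(w,\alpha,\beta)$, is nonpositive on $\mathcal V$. Suppose that $\mathcal V$ is the projection of $\{\eta:E\eta=0,\ G\eta\le0\}$. By Farkas' lemma, the condition says that this form equals $\rho^{\mathsf T}E+\rho'^{\mathsf T}G$ for some $\rho$ and some $\rho'\ge0$. This is a formulation of $Q$ with one inequality for each row of $G$.

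For an interval $I$ of periods and $0\le\kappa\le|I|$, define

$$F_I(\kappa)=\max\Big\{\sum_{t\in I}w_t\xi_t:\ \xi\in[0,1]^I,\ \sum_{t\in I}\xi_t=\kappa\Big\},$$

$$L_I(\kappa)=\max_{S\in I}\big(\alpha_S+F_{[S,\max I]}(\kappa)\big),\qquad R_I(\kappa)=\max_{C\in I}\big(\beta_C+F_{[\min I,C]}(\kappa)\big).$$

Only subintervals with at least $\kappa$ periods enter these maxima. The function $F_I$ is concave. We use only the arguments in

$$\Gamma_I=\big(\mathbb Z\cup(\pi+\mathbb Z)\big)\cap[0,\min\{|I|,\pi\}].$$

Halve $\{1,\dots,n\}$ recursively to obtain a balanced binary tree of intervals. At a leaf $\{t\}$ the three values are $\kappa w_t$, $\alpha_t+\kappa w_t$ and $\beta_t+\kappa w_t$.

Let the node $I$ have left child $I'$ and right child $I''$. Call $(\kappa',\kappa'')\in\Gamma_{I'}\times\Gamma_{I''}$ *admissible* if one of the two numbers is an integer and $\kappa'+\kappa''\le\pi$. For admissible pairs,

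$$\begin{aligned}F_I(\kappa'+\kappa'')&\ge F_{I'}(\kappa')+F_{I''}(\kappa''),\\ L_I(\kappa'+\kappa'')&\ge L_{I'}(\kappa')+F_{I''}(\kappa''),\\ R_I(\kappa'+\kappa'')&\ge F_{I'}(\kappa')+R_{I''}(\kappa'').\end{aligned}\tag{7a}$$

Moreover,

$$L_I\ge L_{I''}\ \text{ on }\Gamma_{I''},\qquad R_I\ge R_{I'}\ \text{ on }\Gamma_{I'}.\tag{7b}$$

An optimal $\xi$ can be chosen with at most one fractional entry. Hence each value of $F_I,L_I,R_I$ on $\Gamma_I$ equals the largest of its lower bounds in (7a) and (7b).

Every window with $S<C$ has $S\in I'$ and $C\in I''$ for some node $I$. So, by the same choice of $\xi$, we have $(w,\alpha,\beta)\in\mathcal V$ if and only if

$$L_{I'}(\kappa')+R_{I''}(\kappa'')\le0\tag{7c}$$

for all inner nodes $I$ and all admissible pairs with sum $\pi$, and, in the case $\pi=1$, also $\alpha_t+\beta_t+w_t\le0$ for all $t$.

Now regard the values of $F_I,L_I,R_I$ on $\Gamma_I$ as variables. Impose the leaf equations, (7a)–(7c), and the extra condition if $\pi=1$. Require also that $F_I$ be concave on each of the at most two progressions of difference 1 that form $\Gamma_I$. For a point of $\mathcal V$, the true values satisfy this system. Conversely, in any solution each variable is at least its true value, by induction from the leaves. Thus the system projects onto $\mathcal V$.

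Each line of (7a) splits into at most three systems of the form (6), according to the progressions containing $\kappa'$ and $\kappa''$. In each of them $g$ consists of values of $F$. Entries of $h$ that correspond to sums above $\pi$ are new free variables. We replace each such system by the formulation of Lemma 4.

A node $I$ then contributes $\min\{|I|,p\}\,2^{O((\log\log4p)^2)}$ inequalities. Finally, $\sum_I\min\{|I|,p\}=O(n\log2p)$. Indeed, the depths $k$ with $2^k\le n/p$ contribute at most $\sum 2^kp\le2n$, and each of the other $O(\log2p)$ depths contributes at most $n$. □

## 6. Convolution with a concave sequence

### 6.1. Reduction to a nonnegative factorization

Following Yannakakis [16], we look for few nonnegative functions that generate all slacks of (6). The essential case is the following.

**Lemma 5.** *There is a set $\mathcal G$ of $q\,2^{O((\log\log4q)^2)}$ nonnegative functions on $\Omega=\{0,\dots,q-1\}^2$ with the following property. For every $r\in\{0,\dots,q-1\}$ and every nondecreasing 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$, the function*

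$$M(j,l)=(l-r)^+-\varphi(j+l-r)+\varphi(j)$$

*is a nonnegative combination of members of $\mathcal G$.*

*Proof of Lemma 4.* Restrict the members of $\mathcal G$ to the index set of (6). Add the indicator functions of the sets on which $j$ is constant, and of those on which $j+l$ is constant. Call the resulting set $\mathcal G'$.

We show that, for $(f,g,h)\in\mathcal C(q_1,q_2)$, the slack $\Delta(j,l)=h_{j+l}-f_j-g_l$ lies in the cone generated by $\mathcal G'$. The required system then consists of the concavity of $g$, the equations $\Delta=\sum_{G\in\mathcal G'}\rho_GG$, and $\rho\ge0$.

By Farkas' lemma it suffices to prove $\langle\omega,\Delta\rangle\ge0$ for every real array $\omega$ with $\langle\omega,G\rangle\ge0$ for all $G\in\mathcal G'$. The marginals $\mu$ of $j$ and $\nu$ of $j+l$ under $\omega$ are nonnegative and have the same total $W\ge0$. Let $J,H:[0,W)\to\mathbb Z$ be the nondecreasing right-continuous step functions with these distributions. Put $X=H-J$, so that $\int X=\langle\omega,l\rangle$.

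For $0\le r<q_2$, monotonicity of $J$ and $H$ gives

$$\int(X-r)^+=\sum_{\tau\in\mathbb Z}\operatorname{length}\{J\le\tau<H-r\}=\sum_{\tau\in\mathbb Z}\Big(\sum_{j\le\tau}\mu_j-\sum_{k\le\tau+r}\nu_k\Big)^+ .$$

Let $U$ be the finite set of $\tau$ with a positive term, and put $\varphi(t)=\sum_{\tau\in U}\min\{1,(t-\tau)^+\}$. The last sum equals $\langle\omega,\varphi(j+l-r)-\varphi(j)\rangle$. Lemma 5 gives $\langle\omega,M\rangle\ge0$, so

$$\int(X-r)^+\le\langle\omega,(l-r)^+\rangle,\qquad0\le r<q_2.\tag{8}$$

For $r=0$ this reads $\int X^+\le\int X$, whence $X\ge0$. For $r=q_2-1$ it gives $X\le q_2-1$.

A concave sequence is an affine one minus a nonnegative combination of the sequences $(l-r)^+$. So (8) yields $\langle\omega,g_l\rangle\le\int g_X$. Therefore

$$\langle\omega,\Delta\rangle\ge\int(h_{J+X}-f_J-g_X)\ge0.\qquad\square$$

### 6.2. Proof of Lemma 5

The notation of this subsection is local to it. We use the correspondence between nonnegative factorizations and communication protocols [4] in the following form. A *view* is a map on $\Omega$ that does not depend on $r$ or $\varphi$. If a view takes $V$ values, then all nonnegative functions of it are generated by the $V$ indicator functions of its fibres. The coefficients may depend on $r$ and $\varphi$.

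We will write $M$ as a telescoping sum over scales. The term of scale $2^k$ should be present only if $l$ is within about $2^k$ of $r$. We replace this test by a polynomial fingerprint, and the spare slack of the terms absorbs the errors. That the errors are small is certified on lines, as in the local decoding of Reed–Muller codes [5, 17].

**Scales.** Let $L=\lceil\log q\rceil+2$. For an integer $v$ let $v[i]=\lfloor v/2^i\rfloor\bmod2$ be its $i$th digit, which is 0 for $i<0$. Put $\lambda_k=l\bmod2^k$ and $\hat l_k=l-\lambda_k$.

Fix $r$ and $\varphi$. For $0\le k\le L$ let

$$J_k=[\rho_k,\rho_k+2^k),\qquad\rho_k=2^{k-2}\big(\lfloor r/2^{k-2}\rfloor-1\big).$$

Since $2^{k-2}\le r-\rho_k<2^{k-1}$, we have $r\in J_k\subseteq J_{k+1}$, and every point outside $J_k$ is at distance more than $2^{k-2}$ from $r$.

Let $l_k=\lambda_k+2^kb_k$ be the integer in $J_k$ congruent to $l$ modulo $2^k$, and put $d_k=l_k-r$. Then $|d_k|<2^k$, $l_0=r$ and $l_L=l$. For $k<L$, set $\chi_k=1$ if $l_{k+1}\ne l_k$, and $\chi_k=0$ otherwise. We record three properties.

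**(P1)** The number $b_k$ depends on $l$ only through $l[k-2]$ and $l[k-1]$. Indeed, $4b_k+2l[k-1]+l[k-2]$ must be one of the four consecutive integers starting at $\rho_k/2^{k-2}$. Consequently $l_{k+1}-l_k=2^k(2b_{k+1}+l[k]-b_k)$ and $\chi_k$ depend only on $l[k-2],l[k-1],l[k]$.

**(P2)** If $\chi_k=1$, then $l_k\not\equiv l\pmod{2^{k+1}}$ and $l_{k+1}\notin J_k$. Hence $|d_{k+1}|>2^{k-2}$, and $d_{k+1}$ has the sign of $l_{k+1}-l_k$.

**(P3)** If $\chi_k=1$, then every integer in $J_k$ differs from $l$ in one of the digits $k-2,k-1,k$. Indeed, the definitions and (P1) apply to any integer in place of $l$, and an integer in $J_k$ has $\chi_k=0$.

**Local terms.** Put $y=j+l/2$, $u_k=y-d_k/2$ and $v_k=y+d_k/2$. Replace $\varphi(t)$ by its translate $\varphi(t-r/2)$. Then

$$M=d_L^+-\varphi(v_L)+\varphi(u_L).$$

The function $\psi(t)=t-\varphi(t)$ is also nondecreasing. For $-4\le k\le L$ let

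$$I_k=\big[\,2^k(\lfloor y/2^k\rfloor-1),\ 2^k(\lfloor y/2^k\rfloor+2)\,\big].$$

Then $[y-2^k,y+2^k]\subseteq I_k\subseteq[y-2^{k+1},y+2^{k+1}]$. So these intervals are nested, and $u_k,v_k\in I_k$ for $k\ge0$.

Let $\Phi_k$ and $\Psi_k$ be the increments of $\varphi$ and $\psi$ over $I_k$, and let $\sigma_k=\min\{\Phi_k,\Psi_k\}$. All three are nonnegative and nondecreasing in $k$, and $\Phi_k+\Psi_k=3\cdot2^k$. For $0\le k\le L$ define

$$V_k=(d_k-16\Phi_k)^++(-d_k-16\Psi_k)^+,\qquad M_k=d_k^+-\varphi(v_k)+\varphi(u_k)-V_k.$$

Thus $M_0=0$ and $M=M_L+V_L$. Since $M_k=(-d_k)^+-\psi(u_k)+\psi(v_k)-V_k$, the definition is symmetric under exchanging $\varphi$ with $\psi$, $u_k$ with $v_k$, and $d_k$ with $-d_k$.

For $0\le k<L$ put $\kappa_k=(\lfloor y/2^{k-4}\rfloor,\,l[k-2],\,l[k-1],\,l[k])$. Let $\mathcal E_k$ be the cone of sums of nonnegative functions of the three views

$$(\kappa_k,\lambda_k),\qquad(\kappa_k,\ y-\lambda_k/2),\qquad(\kappa_k,\ y+\lambda_k/2).$$

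The first view takes $O(q/2^k+1)\cdot2^k=O(q)$ values. So do the other two, because $y\pm\lambda_k/2$ takes $O(q)$ values and leaves $O(1)$ possibilities for $\kappa_k$.

Thus $\mathcal E=\sum_k\mathcal E_k$ has $O(qL)$ generators. It contains every nonnegative function of $y$, since $\lambda_0=0$. It also contains every nonnegative function of $l$, since $\lambda_{L-1}=l$. In particular $V_L\in\mathcal E$, because $0\le y<2^L$ makes $I_L$ constant.

**Claim 1.** For $0\le k<L$, the following functions lie in $\mathcal E_k$:

(i) $(1-\chi_k)(M_{k+1}-M_k)$,

(ii) $17\sigma_k-M_k$,

(iii) $\chi_k(M_{k+1}-\sigma_{k-4})$.

*Proof.* We may argue separately on each fibre of $\kappa_k$. There $\chi_k$ and the intervals $I_{k-4},I_k,I_{k+1}$ are constant. By (P1), $d_k$ and $d_{k+1}$ are functions of the first view, $u_k$ and $u_{k+1}$ of the second, and $v_k$ and $v_{k+1}$ of the third.

*Part (i).* If $\chi_k=0$, then $d_{k+1}=d_k$. So $M_{k+1}-M_k=V_k-V_{k+1}$, which is a nonnegative function of $d_k$.

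*Part (ii).* By symmetry assume $\sigma_k=\Phi_k$. Then $16\Psi_k>|d_k|$, so $M_k=\min\{d_k^+,16\Phi_k\}-\varphi(v_k)+\varphi(u_k)$. Hence

$$17\sigma_k-M_k=\big[16\Phi_k-\min\{d_k^+,16\Phi_k\}\big]+\big[\varphi(v_k)-\varphi(\min I_k)\big]+\big[\varphi(\max I_k)-\varphi(u_k)\big].$$

Each bracket is a nonnegative function of one view.

*Part (iii).* Let $\chi_k=1$, and write $d,u,v,\Phi$ for $d_{k+1},u_{k+1},v_{k+1},\Phi_{k+1}$. By (P1) and (P2), the sign of $d$ is constant on the fibre. By symmetry assume $2^{k-2}<d<2^{k+1}$. Then $I_{k-4}\subseteq[u,v]$ and $M_{k+1}=\min\{d,16\Phi\}-\varphi(v)+\varphi(u)$.

If $16\Phi\ge2^{k+1}$, then

$$M_{k+1}=\big[\psi(v)-\psi(\max I_{k-4})\big]+\big[\psi(\min I_{k-4})-\psi(u)\big]+\Psi_{k-4}.$$

Otherwise $2\Phi<2^{k-2}<d$, and

$$M_{k+1}=\big[\min\{d,16\Phi\}-2\Phi\big]+\big[\varphi(\max I_{k+1})-\varphi(v)\big]+\big[\varphi(u)-\varphi(\min I_{k+1})\big]+\Phi.$$

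The same case applies throughout the fibre. Each bracket is a nonnegative function of one view, and the final constant is at least $\sigma_{k-4}$. □

**Fingerprints.** Let $\nu=\lceil\log L\rceil$, and choose a prime $P$ with $\nu(17L+1)<P\le2\nu(17L+1)$. Then $\varepsilon=\nu/(P-1)$ is at most $1/(17L+1)$.

Choose distinct points $e_0,\dots,e_{L-1}\in\{0,1\}^\nu\subseteq\mathbb F_P^\nu$. For an integer $v$, let $H_v$ be the multilinear polynomial over $\mathbb F_P$ that equals $v[i]$ at each $e_i$ and vanishes on the rest of $\{0,1\}^\nu$. Its degree is at most $\nu$.

The numbers $l$ and $l_k$ have the same digits below position $k$, so

$$Z_k:=H_l-H_{l_k}=H_{\hat l_k}-H_{2^kb_k}.$$

Let $\theta_k=1$ if 17 divides $l-l_k=\hat l_k-2^kb_k$, and $\theta_k=0$ otherwise. Define

$$c_k=\theta_k\,P^{-\nu}\,\big|\{\xi\in\mathbb F_P^\nu:Z_k(\xi)=0\}\big|.$$

Then $c_L=1$, and $c_{k+1}=c_k$ whenever $\chi_k=0$.

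Put $\eta_k=(l[k-2],\,l[k-1],\,l[k],\,\hat l_k\bmod17)$. For $0\le k,k'\le L$, let $\mathcal H_{kk'}$ be the cone of sums of nonnegative functions of the views

$$\big(\eta_k,\ \eta_{k'},\ H_{\hat l_k}|_\Lambda,\ H_{\hat l_{k'}}|_\Lambda\big),\qquad\Lambda\text{ a line in }\mathbb F_P^\nu.$$

There are at most $P^{2\nu}$ lines. A restriction to a line is a univariate polynomial of degree at most $\nu$. Hence $\mathcal H=\sum_{k,k'}\mathcal H_{kk'}$ has $O(L^2P^{4\nu+2})=2^{O(\log^2L)}$ generators.

For $t\in\{k,k'\}$, such a view determines $\theta_t$ and the zeros of $Z_t$ on $\Lambda$. Averaging over $\xi$, with any line through each $\xi$, shows that $c_t$ and $1-c_t$ lie in $\mathcal H_{kk'}$. So does $\chi_kc_k$ if $k<L$.

**Claim 2.** If $0\le k<L$ and $0\le k'\le\min\{L,k+4\}$, then $1-c_{k'}-17L\chi_kc_k\in\mathcal H_{kk'}$.

*Proof.* We may argue separately on each fibre of $(\eta_k,\eta_{k'})$. There $\chi_k,\theta_k,\theta_{k'},b_k,b_{k'}$ are constant. If $\chi_k\theta_k=0$, the function is $1-c_{k'}$ and we are done. Let $\chi_k=\theta_k=1$. The function then equals

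$$(\varepsilon-c_{k'})+17L(\varepsilon-c_k)+\big(1-(17L+1)\varepsilon\big).$$

The last term is a nonnegative constant. It remains to treat $\varepsilon-c_t$ for $t\in\{k,k'\}$. If $\theta_t=0$, this is the constant $\varepsilon$.

Suppose $t>k$. By (P2), $l_t-l_k$ is an odd multiple of $2^k$. Both numbers lie in $J_t$, so $|l_t-l_k|<16\cdot2^k$. Thus 17 does not divide $l_t-l_k$, and $\theta_k=1$ forces $\theta_t=0$.

Suppose $t\le k$ and $\theta_t=1$. By (P3), $l_t$ and $l$ differ in a digit $i\in\{k-2,k-1,k\}$. Necessarily $i\ge t$. Both $l[i]$ and $l_t[i]=(2^tb_t)[i]$ are constant on the fibre, so the same $i$ serves throughout it.

Now $Z_t(e_i)\ne0$. Hence, on each line $\Lambda$ through $e_i$, the number $\zeta_\Lambda$ of zeros of $Z_t$ is at most $\nu$. There are $(P^\nu-1)/(P-1)$ such lines, and they partition the points other than $e_i$. Therefore

$$\varepsilon-c_t=P^{-\nu}\Big(\varepsilon+\sum_{\Lambda\ni e_i}(\nu-\zeta_\Lambda)\Big).$$

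Each summand is a nonnegative function of one view. □

**The decomposition.** Let $\mathcal G$ consist of all products of a generator of $\mathcal H$ and a generator of $\mathcal E$. This set does not depend on $r$ or $\varphi$, and it has $q\,2^{O(\log^2L)}$ members, as required.

Since $c_L=1$ and $M_0=0$,

$$M=V_L+\sum_{k=0}^{L-1}(c_{k+1}M_{k+1}-c_kM_k).$$

Using $c_{k+1}=c_k$ when $\chi_k=0$, we write the $k$th summand as

$$\begin{aligned}&c_k(1-\chi_k)(M_{k+1}-M_k)+\chi_kc_k(17\sigma_k-M_k)+c_{k+1}\chi_k(M_{k+1}-\sigma_{k-4})\\&\qquad+\chi_k(c_{k+1}\sigma_{k-4}-17c_k\sigma_k).\end{aligned}$$

By Claim 1, the first three terms lie in the cone generated by $\mathcal G$. So does $V_L$. It remains to treat

$$R=\sum_{k=0}^{L-1}\chi_k(c_{k+1}\sigma_{k-4}-17c_k\sigma_k).$$

Put $\delta_{-4}=\sigma_{-4}$, and $\delta_i=\sigma_i-\sigma_{i-1}$ for $i>-4$. These are nonnegative functions of $y$, so they lie in $\mathcal E$. We have $R=\sum_{i=-4}^{L-1}\delta_iG_i$, where, with $k'=\min\{i+4,L\}$,

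$$G_i=\sum_{k=k'}^{L-1}\chi_kc_{k+1}-17\sum_{k=i^+}^{L-1}\chi_kc_k .$$

Substituting $\chi_kc_{k+1}=\chi_kc_k+c_{k+1}-c_k$ and telescoping gives

$$G_i=\sum_{k=k'}^{L-1}\chi_kc_k+\frac{i^+}L(1-c_{k'})+\frac1L\sum_{k=i^+}^{L-1}\big(1-c_{k'}-17L\chi_kc_k\big).$$

In the last sum $k'\le k+4$, so $G_i\in\mathcal H$ by Claim 2. Hence $R$, and with it $M$, lies in the cone generated by $\mathcal G$. This proves Lemma 5 and completes the proof of Theorem 2. □

## 7. Conclusions and future work

The exponential family of inequalities found by Kis is a single majorization relation. This determines the extension complexity of his polytope up to a constant factor whenever $m$ is proportional to $n$. For an arbitrary precedence graph, the convex hull without resource constraints still has a formulation of near-linear size.

Two gaps remain. When $m$ is much smaller than $n$, the bounds of Theorem 1 can differ by a factor of order $\log p$. For whole projects, the best possible factor multiplying $s^i$ lies between $\Omega(\log p^i)$ and $(\log 4p^i)^{O(\log\log 4p^i)}$. A sparse construction with a polylogarithmic factor and small constants would also be of computational interest.
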